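# Learning unions of pattern languages using private examples and membership queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $k\mu\Pi$ be the set of patterns in which no variable occurs more than $k$ times. Matsumoto and Shinohara showed that, for fixed $k$, such a pattern is identifiable in polynomial time from one positive example using membership queries, and they asked about unions of patterns. We study a learner that receives, for each pattern in the union, a string generated by that pattern and by no other. Fix an alphabet of size $\sigma\ge2$. We show that exponentially many queries are necessary for unions of two patterns in $2\mu\Pi$, and for unions of $\lceil\sigma/2\rceil+2$ regular patterns ($k=1$). In the other direction, linearly many queries suffice for $\lceil\sigma/2\rceil$ regular patterns if $\sigma\ge4$, and polynomial time suffices for $\lceil\sigma/2\rceil+1$ regular patterns if $\sigma\ge16$. Thus, for every $\sigma\ge16$, we determine exactly the pairs $(k,r)$ for which unions of at most $r$ patterns in $k\mu\Pi$ are polynomially identifiable in this setting.

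## 1 Introduction

We study how far the learnability of pattern languages from a positive example and membership queries extends to unions. The language of a pattern, as defined by Angluin [1], consists of the strings obtained by replacing its variables with nonempty constant strings.

Membership and equivalence queries do not suffice to identify these languages in polynomial time [3]. Marron [6] therefore considered a learner that starts from one positive example $w$. Matsumoto and Shinohara [7] showed that this learner identifies any $\pi\in k\mu\Pi$ with $|w|^{k+1}+|\pi|^k$ membership queries, by first shrinking $w$ to a shortest example. For regular patterns, Matsumoto, Uchida, Shoudai, Suzuki and Miyahara [8] reduced the number of queries to $O(|w|)$. The paper [7] closes by asking about unions in the same setting.

Work on unions of regular patterns has largely relied on *compactness*: if a pattern language is covered by $r$ others, then the pattern is an instance of one of them. Over $\sigma$ letters, Arimura, Shinohara and Otsuki [4] proved this for $\sigma\ge2r+1$. Sato, Mukouchi and Zheng [10] showed that, for $r\ge3$, it holds exactly when $\sigma\ge2r-1$, that is, when $r\le\lceil\sigma/2\rceil$.

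For fixed $r$, these unions have small automata, so they are learnable if equivalence queries on automata are also allowed [2]. Recently, Mousawi, San Pietro and Zilles [9] showed that unions of three subsequence languages require exponentially many membership queries when no examples are given. That obstacle disappears once each generator comes with an example of its own, because deleting letters from the example recovers the generator.

Our aim is to find the limit of learnability when every pattern has an example of its own. Section 3 shows that with repeated variables the limit is a single pattern, even if the examples are shortest strings of their patterns. Section 4 gives an exponential lower bound for $\lceil\sigma/2\rceil+2$ regular patterns, and hence for three binary ones. Both bounds are unconditional, apply to randomized learners, and remain valid when all but one of the patterns are known.

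Section 5 shows that linearly many queries suffice for $r\le\lceil\sigma/2\rceil$ and $\sigma\ge4$. Section 6 treats the remaining value $r=\lceil\sigma/2\rceil+1$, where compactness fails. We show that this case is nevertheless learnable in polynomial time for each fixed $\sigma\ge16$. For these alphabets, the lower bound therefore uses the least possible number of patterns, and learnability extends exactly one pattern beyond compactness.

## 2 Preliminaries

Let $\Sigma$ be a fixed alphabet of $\sigma\ge2$ letters. A *pattern* $\pi$ is a nonempty string of letters and variables. Its language $L(\pi)$ is obtained by substituting strings of $\Sigma^+$ for the variables, with equal strings for equal variables. For a set $K$ of patterns, $L(K)$ is the union of their languages.

We write $w[i:j]$, $w[:i]$ and $w[i:]$ for substrings, prefixes and suffixes, and $|w|_e$ for the number of occurrences of a letter $e$. For a nonempty interval $I$ of positions, $w[I\leftarrow v]$ is the result of replacing that part of $w$ by $v$.

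**Definition 1.** A *target* is a set $P_*=\{\pi_1,\dots,\pi_r\}$, with language $L_*=L(P_*)$. A *private example* of $\pi_i$ is a string in $L(\pi_i)$ that lies in no other $L(\pi_j)$. The learner receives one private example of each $\pi_i$ and may ask membership queries about $L_*$. It must output a set of patterns whose language is $L_*$. We denote by $m$ the greatest length of a given example, so that $|\pi_i|\le m$.

Our lower bounds use the following standard argument [3], which does not depend on the form of the output.

**Lemma 1.** *Suppose that $M$ targets with distinct languages admit the same examples, and that every string belongs either to all of these languages or to at most one. A learner asking at most $Q$ queries identifies a uniformly chosen target with probability at most $(Q+1)/M$.*

*Proof.* Fix the learner's coins, and answer "yes" exactly on the strings common to all the languages. These answers are wrong for at most $Q$ targets. The resulting output is right for at most one of the others. ∎

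**Remark 1.** Without privacy, two regular patterns are already hard. Take $x_1\cdots x_{2n+2}$ and $x_0c_1x_1\cdots c_nx_n$ with $c_i\in\{0,1\}$, and give $(01)^{2n+2}$ as the example of both. Lemma 1 applies with $M=2^n$.

In a regular pattern we write every variable as $*$. We write $p\preceq q$, and call $p$ an *instance* of $q$, if $p$ arises by replacing each $*$ of $q$ with a nonempty string over $\Sigma\cup\{*\}$. Such a replacement is a *match*, and the replacing strings are *images*. We call $p$ *$K$-free* if it is an instance of no pattern in $K$. If $p$ is $K$-free and $p\preceq p'$, then $p'$ is $K$-free.

## 3 Hiding a pattern in $2\mu\Pi$ behind one other pattern

A learner discovers variables by changing its example in a few places. We construct a second pattern that accepts the result unless all variables are changed together. A repeated variable lets this pattern do the work of several, an idea familiar from the undecidability proof for pattern inclusion [5].

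**Theorem 1.** *For every $\sigma\ge2$ and $n\ge1$, identifying unions of two patterns in $2\mu\Pi$ from private examples with $m=14n+\sigma+13$ requires $2^n-1$ membership queries. This holds even if one pattern is known and each example is a shortest string of its pattern.*

*Proof.* Let $\Sigma=\{0,\dots,\sigma-1\}$ and $D=1\cdot12\cdots(\sigma-1)\cdot11$. For $s\in\{0,1\}^n$, with bitwise complement $\bar s$, put
$$A_s=00z_000\prod_{i=1}^n\bigl(0^{s_i}x_i0^{1-s_i}\,00z_i00\bigr),\qquad \pi_s=D\,A_sA_{\bar s}\,0,$$
$$q=y_1\,y\,y_2\,10\,y_3\,y\,y_4\,0^5\,y_5 .$$
The targets are the sets $\{q,\pi_s\}$.

A shortest string of $L(q)$ has length 14, so it is private. The string $w=D0^{14n+11}$ is a shortest string of every $L(\pi_s)$. Its only occurrence of $10$ is at the end of $D$, and no letter occurs on both sides of that occurrence. Hence $w\notin L(q)$.

A substitution into $\pi_s$ falls into one of three cases.

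1. *All images lie in $0^+$.* The resulting string does not depend on $s$.
2. *One image contains a letter $c\ne0$ and another lies in $0^+$.* The resulting string is in $L(q)$ with $y=c$. Match the first $y$ in the list $12\cdots(\sigma-1)$, the string $10$ at the end of $D$, the second $y$ in the image of $A_s$, and $0^5$ in the image of $A_{\bar s}$.
3. *Every image contains a nonzero letter.* The resulting string determines $s$, as follows. Remove $D$ and the final $0$, and cut the rest into equal halves. Subtract the position of the $j$-th nonzero letter in the second half from that in the first half. The difference is $0$ for letters coming from some $z_i$, and $2s_i-1$ for letters coming from $x_i$. After merging consecutive equal values, we read $0,\,2s_1-1,\,0,\dots,2s_n-1,\,0$.

Thus each string belongs to all the target languages or to at most one. Substituting $1$ for every variable gives a string without $0^5$. This string is neither in $L(q)$ nor of the first kind, so it belongs to the $s$-th language only. Lemma 1 applies with $M=2^n$. ∎

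## 4 Hiding a regular pattern behind $\lceil\sigma/2\rceil+1$ others

We now do without repeated variables. The hidden pattern has two groups of slots, and the secret is the set of slots in the second group that accept a single letter. The other patterns accept every string that is too long or has a one-letter slot in both groups. To get past them, the learner must lengthen the whole first group, and then pay for this by shortening all the secret slots at once.

Let $h=\lceil\sigma/2\rceil$. Partition $\Sigma$ into sets $\{a_j,b_j\}$ for $1\le j\le h$. Here $a_j\ne b_j$, except that $a_1=b_1$ when $\sigma$ is odd. Define
$$V=a_ha_hb_h,\qquad v_1=V,\qquad v_{j+1}=v_ja_jb_jv_j,$$
$$C=v_{h+1},\qquad U_j=b_jv_ja_j,\qquad F=b_ha_h .$$
The nested strings, and the use of one pattern to cover two letters, are adapted from the counterexample to compactness in [10].

**Lemma 2.**

*(a) If $c\in\{a_j,b_j\}$, then $CcC\in L(*U_j*)$.*

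*(b) In a string $Ct_1Ct_2\cdots t_lC$ with all $t_i\in\Sigma\cup\{F\}$, every occurrence of $U_j$ overlaps some $t_i\in\{a_j,b_j\}$.*

*Proof.* Part (a) holds because $C$ begins with $v_ja_jb_j$ and ends with $a_jb_jv_j$.

For (b), write the string as $Vs_1Vs_2\cdots V$. The separator $s_i$ is $a_jb_j$ if $i$ is an odd multiple of $2^{j-1}$ with $j\le h$. It is one of $t_1,\dots,t_l$ if $2^h$ divides $i$. The string $V$ cannot overlap itself and is longer than every separator, so it occurs only at the displayed places.

Since $v_j$ contains $2^{j-1}$ copies of $V$, an occurrence of $U_j$ runs from the last letter of some $s_i$ to the first letter of $s_{i+2^{j-1}}$. One of these two indices is not an odd multiple of $2^{j-1}$. Its separator ends with $b_j$ or begins with $a_j$, so it is neither $F$ nor $a_{j'}b_{j'}$ with $j'\ne j$. It is therefore a single letter in $\{a_j,b_j\}$. ∎

**Example 1.** For $\Sigma=\{0,1\}$ we obtain $C=00101001$, $U_1=10010$ and $F=10$. Both $C0C$ and $C1C$ contain $U_1$, while $CFC$ does not.

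**Theorem 2.** *For every $\sigma\ge2$ and $n\ge1$, identifying unions of $\lceil\sigma/2\rceil+2$ regular patterns from private examples with $m=O(2^{\sigma/2}n)$ requires $\binom{2n}{n}-1$ membership queries. This holds even if all patterns but one are known.*

*Proof.* Put
$$W(t_1,\dots,t_n;\,t'_1,\dots,t'_{2n})=\underbrace{Ct_1C\cdots t_nC}_{\text{left part}}\;F(CF)^{3n}\;\underbrace{Ct'_1C\cdots t'_{2n}C}_{\text{right part}} .$$
Let $G=2n(|C|+2)+|C|$. The middle string has length at least $G$. If all slots have length at most two, each of the two parts has length at most $G$.

For each $n$-element set $S\subseteq\{1,\dots,2n\}$, fill the slots as follows.

| | $t_i$ | $t'_i$ for $i\in S$ | $t'_i$ for $i\notin S$ |
|---|---|---|---|
| $\pi_S$ | $*$ | $*$ | $**$ |
| $p$ | $*$ | $**$ | $**$ |
| $p_S$ | $**$ | $*$ | $**$ |
| $w$ | $a_h$ | $F$ | $F$ |
| $z_S$ | $F$ | $a_h$ | $F$ |

The last four rows have a common length $N=O(2^hn)$, and $|\pi_S|=N-n$. The targets are the sets $K\cup\{\pi_S\}$, where
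$$K=\{*U_j* : j<h\}\ \cup\ \{\,*U_h*^GU_h*,\ \ *^{N+1}\}.$$

We first show that
$$L(K)\cup L(\pi_S)=L(K)\cup L(p)\cup L(p_S).$$
Both $p$ and $p_S$ are instances of $\pi_S$. Conversely, take a match of a $K$-free string to $\pi_S$. By Lemma 2(a), every slot with a one-letter image holds $a_h$ or $b_h$. If both parts had such a slot, the string would match $*U_h*^GU_h*$. Hence all slots of one part have length at least two, and the string is in $L(p)$ or $L(p_S)$.

A $K$-free string in $L(p)$ or $L(p_S)$ has length exactly $N$, so all its images are letters. Such a string cannot match two different patterns among $p$ and the $p_S$. Indeed, after the first slot at which they differ, $C$ would occur at two consecutive positions. This is impossible because $C$ contains two different letters. Thus every string belongs to all the target languages or to at most one.

By Lemma 2(b), neither $w$ nor $z_S$ contains a $U_j$ with $j<h$, and each contains $U_h$ in only one of its parts. So both are $K$-free. It follows that $w$ is a private example of every $\pi_S$, and that $z_S$ belongs to the $S$-th language only.

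The patterns in $K$ also have private examples independent of $S$. Use $Ca_jC$ for $*U_j*$, and use $W(a_h,\dots,a_h;a_h,\dots,a_h)$ for $*U_h*^GU_h*$. These are private by Lemma 2 and because they are shorter than $\pi_S$. For $*^{N+1}$ use $a_h^{N+1}$, which contains no $V$. Lemma 1 now applies with $M=\binom{2n}{n}$. ∎

## 5 Learning $\lceil\sigma/2\rceil$ regular patterns using linearly many queries

We turn to showing that Theorem 2 is sharp. All patterns are regular from now on. We begin by describing what one pattern can accept in a fixed context.

Write $q=u_0*u_1*\cdots*u_T$, where the *components* $u_t\in\Sigma^*$ may be empty. For strings $A,B$ over $\Sigma\cup\{*\}$, define two indices.

- $f_q(A)$ is the greatest $t\in[1,T]$ such that a prefix of $A$ is an instance of $u_0*\cdots*u_{t-1}$. It is $0$ if there is no such $t$.
- $g_q(B)$ is the least $t\in[1,T]$ such that a suffix of $B$ is an instance of $u_t*\cdots*u_T$. It is $T+1$ if there is no such $t$.

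The first property passes to smaller indices, and the second to larger ones.

**Definition 2.** We say that $q$ is of *length type* at $(A,B)$ if $u_t$ is empty whenever $f_q(A)\le t<g_q(B)$. Otherwise $q$ is of *word type*, and we fix one nonempty $u_t$ in this range as its *key*.

**Lemma 3.** *Let $v$ be a nonempty string over $\Sigma\cup\{*\}$. If $q$ is of length type, then $AvB\preceq q$ if and only if $|v|\ge g_q(B)-f_q(A)+1$. If $q$ is of word type and $AvB\preceq q$, then an occurrence of the key overlaps $v$. In particular,*
$$A*B\preceq q\iff g_q(B)\le f_q(A).\tag{1}$$

*Proof.* Write $f,g$ for the two indices. If $g\le f$, the $f$-th variable can absorb any $v$.

Suppose that $f<g$ and $q$ is of length type. Then $1\le f<g\le T$, since $f=0$ makes $u_0$ nonempty and $g=T+1$ makes $u_T$ nonempty. The variables $f,\dots,g$ are adjacent, so they can absorb any $v$ of length at least $g-f+1$. Conversely, in any match the image of variable $f$ ends after $A$, by the maximality of $f$. Likewise the image of variable $g$ starts before $B$. Hence $|v|\ge g-f+1$.

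Finally, let $u_t$ be the key. A match cannot place it inside $A$. For $t<T$ this would give $f>t$, and for $t=T$ the key is a suffix of $AvB$. Symmetrically, the key is not placed inside $B$. So it overlaps $v$. ∎

The case $\ell=1$ of the next lemma is essentially due to Sato, Mukouchi and Zheng [10].

**Lemma 4.** *Given $A$, $B$ and $u\in\Sigma^+$, there are at most $2\ell$ strings $v\in\Sigma^\ell$ such that an occurrence of $u$ in $AvB$ covers all of $v$. In particular, a pattern of word type accepts $AcB$ for at most two letters $c$.*

*Proof.* Suppose there are $2\ell+1$ such strings. For each one, choose a position of $u$ that is aligned with its first letter. These positions are distinct. Let $i<j<k$ be the least, the middle and the greatest of them, so that $j-i\ge\ell$ and $k-j\ge\ell$.

For $d\notin[0,\ell-1]$, those of $u[i+d]$, $u[j+d]$ and $u[k+d]$ that are defined are equal, because they face the same symbol of $A$ or $B$. For $0\le d<\ell$ we obtain
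$$u[i+d]=u[j+(i-j+d)]=u[k+i-j+d]=u[j+(k-j+d)]=u[k+d].$$
Thus two of the strings coincide, a contradiction. ∎

For $w\in L(q)$, call a nonempty interval $I$ a *hole* of $q$ in $w$ if $w[I\leftarrow*]\preceq q$.

**Lemma 5.** *Nonempty subintervals of holes are holes. The pattern $q$ is determined by $w$ and its holes, and is computable from them in polynomial time.*

*Proof.* If $T=0$, there are no holes and $q=w$. Otherwise, let $w[:\alpha_t]$ be the shortest prefix that is an instance of $u_0*\cdots*u_{t-1}$. Let $w[\beta_t:]$ be the shortest suffix that is an instance of $u_t*\cdots*u_T$.

By (1), the holes are the nonempty subintervals of the intervals $[\alpha_t+1,\beta_t-1]$. These intervals are nonempty, and both endpoints increase strictly with $t$. Hence they are exactly the maximal holes, and the holes determine all $\alpha_t$ and $\beta_t$.

We have $u_0=w[:\alpha_1]$ and $u_T=w[\beta_T:]$. For $1\le t<T$, the string $E=w[\alpha_t+2:\alpha_{t+1}]$ is the shortest prefix of $w[\alpha_t+2:]$ ending in $u_t$. Also, $u_t$ is a prefix of $w[\beta_t:]$. It is the longest suffix of $E$ with this property, since a longer one would begin with an earlier occurrence of $u_t$ in $E$. ∎

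The procedure in Fig. 1 finds the maximal holes with at most $2|w|$ tests.

```
Procedure FindHoles(w)
  i := 1; j := 1;
  while j ≤ |w| do
    if [i,j] is a hole then record [i,j]; j := j+1
    else i := i+1; j := max(i,j);
  return the maximal recorded intervals
```
Figure 1: Procedure FindHoles

**Theorem 3.** *Let $\sigma\ge4$ and $r\le\lceil\sigma/2\rceil$. Every union of $r$ regular patterns is identifiable from private examples in polynomial time, using at most $2r(\sigma^2+\sigma)m$ membership queries.*

*Proof.* Let $w$ be the example of $\pi\in P_*$, and let $w[I\leftarrow*]=A*B$. By Lemma 5, it suffices to prove that $I$ is a hole of $\pi$ if and only if
$$AvB\in L_*\quad\text{for all } v\in\Sigma\cup\{c^md^m: c,d\in\Sigma\}.$$
Holes clearly pass this test. If $I$ is not a hole, then $A*B$ is $P_*$-free, because $w$ is private.

Suppose some target pattern is of length type at $(A,B)$. It accepts no $AcB$, and the others together accept at most $2(r-1)<\sigma$ such strings. So the test fails.

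Otherwise there are $r$ keys, each of length at most $m$. Choose a letter $c$ that ends no key and a letter $d$ that begins no key. An occurrence of a key overlapping $c^md^m$ can neither end in $c^m$ nor begin in $d^m$. It therefore crosses the middle of $c^md^m$ and lies inside this string, so the key begins with $c$ and ends with $d$. Each key thus excludes at most one of at least $(\sigma-r)^2>r$ pairs, and again the test fails. ∎

## 6 Learning one more regular pattern

Throughout this section, $\sigma\ge16$ and $r=\lceil\sigma/2\rceil+1$. Hence
$$\sigma\ge2r-3,\qquad(\sigma-r)^2>4r .$$
The $r$ patterns together may now imitate a hole, but no $r-1$ of them can. We first recover each pattern except for its isolated variables. We then obtain $r-1$ patterns exactly, and finally learn what the last one adds to their union.

**Lemma 6.** *Let $K$ be any set of $h$ regular patterns, and let $\Gamma\subseteq\Sigma$ satisfy $h+|\Gamma|\le r$.*

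*(a) If $A{*}{*}B$ is $K$-free, so is $AcdB$ for some letters $c,d\notin\Gamma$. If $\ell\ge2$ and $A*^\ell B$ is $K$-free, so is $Ae^{\ell-2}cdB$ for some letters $e,c,d$.*

*(b) If $A*B$ is $K$-free and $\sigma-|\Gamma|>2h$, then $AcB$ is $K$-free for some letter $c\notin\Gamma$.*

*(c) If $A*B$ is $K$-free and $\sigma-|\Gamma|>2h-2$, then either the conclusion of (b) holds or $A{*}{*}B$ is $K$-free. In both cases, $AvB$ is $K$-free for some $v$ of length one or two over $\Sigma\setminus\Gamma$.*

*Proof.* (a) Patterns of length type reject all replacements of the same length. For $\ell=2$, choose $c,d\notin\Gamma$ such that $c$ ends no key and $d$ begins no key. There are at least $(\sigma-r)^2$ choices. A key overlapping $cd$ must cover both letters, so by Lemma 4 at most $4h\le4r$ choices fail. For $\ell>2$, choose a letter $e$ that ends no key. Then $Ae^{\ell-2}{*}{*}B$ is $K$-free by Lemma 3, and the case $\ell=2$ applies.

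(b) Each pattern accepts at most two letters.

(c) A pattern of length type accepts no letter, so if there is one, at most $2h-2$ letters fail. If there is none, $A{*}{*}B$ is $K$-free by Lemma 3, and (a) applies. ∎

Note that (c) always applies when $h\le r-1$ and $\Gamma=\emptyset$.

A *block* is a maximal run of variables. The *cells* of a pattern are its blocks and its individual letters. The *leftmost match* of a string is the greedy match, in which every image begins as early as possible. The rightmost match is defined symmetrically.

**Definition 3.** A *variant* of $\pi$ is obtained by replacing some cells equal to $*$ with values from $\Sigma\cup\{**\}$. The *sketch* of $w\in L(\pi)$ is the following variant. Each cell $*$ is replaced by its image in the leftmost match if that image is a letter, and by $**$ otherwise.

All variants of $\pi$ have the same number of cells, so they can be compared cell by cell. Every string is an instance of its sketch.

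**Lemma 7.** *The sketch of a private example $w$ of $\pi\in P_*$ is computable in polynomial time using membership queries.*

*Proof.* Let $p$ arise from $w$ by replacing one or two disjoint intervals with runs of variables. Each run is to have length at least two and at most the length of its interval. Then $w\preceq p$, so either $p\preceq\pi$ or $p$ is $P_*$-free. By Lemma 6(a), applied to each run in turn, $\sigma^6$ queries decide which.

Say that the intervals can be *starred* if $p\preceq\pi$ when each run has the length of its interval. This holds exactly when some match of $w$ places each interval inside the image of a block.

Let block $j$ have length $\ell_j$. Let $J_j$ be the interval from the start of its leftmost image to the end of its rightmost image. Its image in any match lies in $J_j$. Combining the leftmost and rightmost matches gives a match in which the image is all of $J_j$.

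Call the block *wide* if $|J_j|\ge2$. Every other block has the same one-letter image in all matches. Both endpoints of $J_j$ increase strictly with $j$. Hence the intervals $J_j$ of wide blocks are the maximal intervals that can be starred, and we can find them. By Lemma 3, the least $\ell\ge2$ with $w[J_j\leftarrow*^\ell]\preceq\pi$ is $\max(\ell_j,2)$, so we can find this number too.

Let $G_j$ be the leftmost image of a wide block $j$. It is an initial part of $J_j$, and it equals $J_j$ for the last wide block. Otherwise let $j'$ be the next wide block. The distance between the images of $j$ and $j'$ is the same in all matches. So a match in which $j'$ has image $J_{j'}$ ends the image of $j$ where $G_j$ ends.

Consequently, an initial part of $J_j$ that has length at least two and is disjoint from $J_{j'}$ can be starred together with $J_{j'}$ exactly when it lies in $G_j$. We thus find every $G_j$ of length at least two. Replacing each of them by $*^{\max(\ell_j,2)}$ gives the sketch. ∎

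A *move* replaces a nonempty interval of a constant string with one or two letters.

**Lemma 8.** *From any $y\in L_*$, some sequence of at most $r-1$ moves leads to a private example of a pattern $q\in P_*$ with $y\preceq q$.*

*Proof.* Suppose at least two target patterns accept $y$. By Lemma 5, some interval $I$ is a hole of one of them and not of another. The target patterns having $y[I\leftarrow*]$ as an instance therefore form a nonempty proper subset of those accepting $y$. Apply Lemma 6(c) to the at most $r-1$ target patterns outside this subset. It gives a move whose result is accepted by exactly this subset. Repeat until one pattern remains. ∎

Below, to *guess* means to try all alternatives. The number of guesses will depend only on $\sigma$, and each has polynomially many alternatives. A branch is abandoned if it exceeds the polynomial time bound that holds for correct guesses.

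**Lemma 9.** *Given $K\subseteq P_*$ with $|K|\le r-2$, the learner can compute in polynomial time a list of patterns containing a member of $P_*\setminus K$.*

*Proof.* Let $\nu=r-|K|\ge2$ be the number of unknown patterns. The *measures* are the length $|\cdot|$ and the letter counts $|\cdot|_e$. If $y\preceq q$, then $\lambda(y)\ge\lambda(q)$ for each measure $\lambda$. Call a private example $y$ of $q$ *$\lambda$-good* if $\lambda(y)\le\lambda(q)+2r$.

*Step 1: good examples for all measures determine the pattern.* The sketch of an $|\cdot|_e$-good example shows $e$ at every cell where $q$ has $e$, and at no more than $2r$ other cells. The sketch of a length-good example shows every block of $q$ of length at least two, and at most $2r$ other blocks. Guess these exceptional cells. We then know all letters of $q$ and all its blocks of length at least two. The remaining cells are $*$.

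*Step 2: minimizing several measures together.* Call a nonempty set $M$ of at most $\nu$ measures *admissible*, unless $\nu=2$ and $M$ consists of the length and a letter count. For admissible $M$, let $\Phi$ be the sum of its measures, and let $\Gamma$ be the set of letters it counts.

Start from a given $K$-free example. As long as some move lowers $\Phi$ and yields a $K$-free string in $L_*$, make such a move. This descent takes at most $2m$ steps, and ends at a string $y$.

We claim that $\Phi(y)=\Phi(q)$ for every $q\in P_*$ with $y\preceq q$. Otherwise, in a match to $q$, some variable has an image that contains a letter of $\Gamma$, or that has length at least two while $|\cdot|\in M$. Replacing this image by $*$ gives a $K$-free instance of $q$. There are two cases.

- If $|\cdot|\notin M$, then $\sigma-|\Gamma|\ge2r-3-\nu>2|K|-2$, and Lemma 6(c) applies.
- If $|\cdot|\in M$, then either $\nu\ge3$ and $|\Gamma|\le\nu-1$, or $\nu=2$ and $\Gamma=\emptyset$. Hence $\sigma-|\Gamma|>2|K|$, and Lemma 6(b) applies.

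Either way the descent could continue, which proves the claim.

Now guess the moves of Lemma 8. We obtain an unknown pattern $q_M$ and a private example of it that exceeds $q_M$ by at most $2r-2$ in every measure of $M$. We say that these measures are *settled* for $q_M$.

*Step 3: the case $\nu\ge3$.* Suppose every unknown pattern $q$ had an unsettled measure $\lambda_q$. Then $M=\{\lambda_q: q\in P_*\setminus K\}$ is admissible, and $\lambda_{q_M}$ is settled for $q_M$, a contradiction. So Step 1 applies to some unknown pattern.

*Step 4: the case $\nu=2$.* The same argument, restricted to letter counts, shows that all letter counts are settled for one unknown pattern $\pi$. Let $y_e$, for $e\in\Sigma$, be the corresponding examples. If the length is also settled for $\pi$, Step 1 applies. Otherwise, taking $M=\{|\cdot|\}$ shows that the length is settled for the other unknown pattern $\pi'$.

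Say that an interval $I$ of $y_e$ *passes* if all moves on $I$ yield strings in $L_*$. Every hole of $\pi$ passes. If for some $e$ only holes pass, Lemma 5 gives $\pi$.

Otherwise, for each $e$, guess a passing interval that is not a hole of $\pi$. Lemma 6(c), applied to $K\cup\{\pi\}$, gives a move on this interval whose result $z$ is outside $L(K)\cup L(\pi)$. Guess this move. Since $z\in L_*$, it is a private example of $\pi'$, and $|z|_e\le|\pi|_e+2r$.

If $|\pi'|_e\ge|\pi|_e$, then $z$ is $|\cdot|_e$-good. Suppose instead that $|\pi'|_e<|\pi|_e$. As in Step 2, while the number of $e$'s exceeds $|\pi'|_e$, some move lowers it and stays in $L(\pi')\setminus L(K)$. Guess at most $2r+1$ such moves to bring the number below $|\pi|_e$. Then run the descent with $M=\{|\cdot|_e\}$. It can no longer enter $L(\pi)$, so it ends at an $|\cdot|_e$-good example of $\pi'$.

Thus $\pi'$ has good examples for all measures, and Step 1 applies. ∎

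The last pattern need not be determined by $L_*$, but we can find a substitute for it.

**Lemma 10.** *Let $P_*=K\cup\{\pi\}$ with $|K|=r-1$. Given $K$, the learner can compute in polynomial time a regular pattern $p$ with $L(K)\cup L(p)=L_*$.*

*Proof.* Every $K$-free string in $L_*$ is a private example of $\pi$. We keep a collection of sketches of such strings, starting with the sketch of the given example. Let $p$ have $*$ at each cell where two sketches differ, and their common value elsewhere. Then $p$ is a $K$-free variant of $\pi$.

A *trial* changes one cell of $p$ from a value in $\Sigma\cup\{**\}$ to a different value in this set, and sets at most two other cells to $*$. For each trial whose result is $K$-free, we fill its blocks one at a time by Lemma 6, keeping it $K$-free:

- A block $*$ receives a letter if possible. Otherwise it is first changed to $**$.
- A block $**$ receives two letters, both different from the letter following the block, if there is one.
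- A longer block receives a string of the same length.

We query the resulting string. If it is positive, we add its sketch and update $p$. We stop when all trials of the current $p$ leave $p$ unchanged. Each change creates a new cell $*$, so there are at most $m$ changes.

Call a cell *open* if it is $*$ in $\pi$ but not in $p$. Call a trial *genuine* if it alters only open cells. We claim that, at termination,
$$\text{no genuine trial has a $K$-free result.}\tag{2}$$
Such a result would be filled to a private example of $\pi$. In the intended match, a block of $\pi$ has a longer image than necessary only if it is a cell $*$ with image $cd$. The next component cannot start at $d$, by the choice of $d$. By induction from the left, the intended match is therefore the leftmost one. The sketch then shows the new value of the changed cell, and $p$ would have changed. This proves (2).

Write
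$$\pi=v_0X_1v_1\cdots X_Rv_R,\qquad p=v_0Y_1v_1\cdots Y_Rv_R,$$
where the $X_j$ are the blocks of $\pi$. Let $\pi_j^-$ and $\pi_j^+$ be the parts of $\pi$ before and after $X_j$, and define $p_j^-$ and $p_j^+$ likewise. We prove by induction on $j$ that
$$\text{for every }B,\quad \pi_j^-*B\text{ is $K$-free}\ \Longrightarrow\ p_j^-*B\text{ is $K$-free}.\tag{3}$$
This is trivial for $j=1$. For the step from $j$ to $j+1$, suppose that $\pi_j^-X_jv_j*B$ is $K$-free. By induction, so is $p_j^-X_jv_j*B$. We are done unless $X_j$ is open, so assume that it is.

For $q\in K$, put $t=f_q(p_j^-*v_j)+1$. If $q$ has at least $t$ variables, let $\hat q$ be its prefix ending with the $t$-th variable. Then $A*\preceq\hat q$ if and only if $f_q(A)\ge t$. So $p_j^-*v_j*$ is an instance of none of the at most $r-1$ patterns $\hat q$. Lemma 6(c) gives a value $Y\in\Sigma\cup\{**\}$ with
$$f_q(p_j^-Yv_j)\le f_q(p_j^-*v_j)\quad\text{for all }q\in K.$$
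By (1), whenever $p_j^-*v_j*B'$ is $K$-free, so is $p_j^-Yv_j*B'$.

Apply this first to $p_j^-*v_jX_{j+1}p_{j+1}^+$, which is $K$-free because $p$ is an instance of it. We find that $p_j^-Yv_jX_{j+1}p_{j+1}^+$ is $K$-free, so (2) forces $Y=Y_j$. Taking $B'=B$ now completes the proof of (3). The mirror image of (3), for $\pi_j^+$ and $p_j^+$, follows in the same way.

Finally, suppose that some $K$-free string lies in $L(\pi)\setminus L(p)$. In a match to $\pi$, some open cell $X_j$ has an image that is not an instance of $Y_j$. Let $Y$ be this image if it is a letter, and $**$ otherwise. Then $Y\ne Y_j$, and $\pi_j^-Y\pi_j^+$ is $K$-free. By (3) and its mirror image, so is
$$p_{j-1}^-X_{j-1}v_{j-1}\,Y\,v_jX_{j+1}p_{j+1}^+ .$$
Here the first two factors are omitted if $j=1$, and the last two if $j=R$. This is the result of a genuine trial, contradicting (2). Hence $L(p)\subseteq L(\pi)\subseteq L(K)\cup L(p)$. ∎

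**Theorem 4.** *For each fixed $\sigma\ge16$, every union of at most $\lceil\sigma/2\rceil+1$ regular patterns is identifiable from private examples in polynomial time using membership queries.*

*Proof.* If there are fewer than $r$ patterns, use Theorem 3. Otherwise apply Lemma 9 a total of $r-1$ times, guessing a correct entry of each list, and then apply Lemma 10. This produces polynomially many sets of $r$ patterns, at least one of which has language $L_*$.

A regular pattern $q$ has a deterministic automaton with $O(|q|)$ states, obtained by chaining the string-matching automata of its components. Since $r$ is fixed, the product construction tests two candidates for equivalence in polynomial time, and finds a distinguishing string if there is one. If the two are equivalent, discard one. Otherwise query that string and discard the candidate that is wrong on it. The last remaining candidate is correct. ∎

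Combining Theorems 1, 2 and 4 with the algorithm of [7] for a single pattern, we obtain the classification.

**Corollary 1.** *Fix $\sigma\ge16$ and $k,r\ge1$. Unions of at most $r$ patterns in $k\mu\Pi$ are identifiable in polynomial time from private examples and membership queries if and only if*
$$r=1,\qquad\text{or}\qquad k=1\ \text{ and }\ r\le\lceil\sigma/2\rceil+1 .$$
*In every other case, $2^{\Omega(m)}$ queries are necessary, even for a randomized learner with constant success probability.*

## 7 Conclusion

We have determined, for alphabets of at least 16 letters, how far the result of Matsumoto and Shinohara extends to unions with private examples. With repeated variables it does not extend even to two patterns. For regular patterns it extends exactly one pattern beyond the range of compactness. Over the 20 amino acids, for instance, unions of 11 regular patterns are polynomially identifiable, while unions of 12 are not. Table 1 collects the bounds.

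| Class | Number of patterns | Alphabet | Membership queries |
|---|---|---|---|
| regular | $r\le\lceil\sigma/2\rceil$ | $\sigma\ge4$ | $O(m)$ |
| regular | $r=\lceil\sigma/2\rceil+1$ | $\sigma\ge16$ | $m^{O(1)}$ |
| regular | $r\ge\lceil\sigma/2\rceil+2$ | $\sigma\ge2$ | $2^{\Omega(m)}$ |
| $k\mu\Pi$, $k\ge2$ | $r\ge2$ | $\sigma\ge2$ | $2^{\Omega(m)}$ |

Table 1: Learning unions of at most $r$ patterns from private examples of length at most $m$. The implied constants depend on $\sigma$.

For regular patterns, our results leave open the value $r=\lceil\sigma/2\rceil+1$ when $\sigma<16$, and also $r=2$ when $\sigma=3$. We also do not know whether the degree of the polynomial in Theorem 4 can be made independent of $\sigma$.
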